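\documentclass{article}
\usepackage{fullpage,times,microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\reals{{\mathbb R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\e{\mathbf{e}}
\def\eps{\varepsilon}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\xbar}{\bar{\mathbf{x}}}
\newcommand{\ftil}{\tilde{f}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Shorter Analysis of the Polyak Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Hazan and Kakade that
the Polyak step size attains all four standard rates of gradient
descent at once. Adding the best optimality gap to the squared distance
gives a potential from which each rate follows in one pass over the
iterates. The original statements, for the exact and the adaptive step
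size, need two corrections to their constants. We make these
corrections and give counterexamples to the printed values.
\end{abstract}

\section{Introduction}

The speed of a first order method depends on its step size, and a good
step size usually depends on parameters of the objective that are not
known. For gradient descent,
\begin{equation}\label{eq:gd}
\x_{t+1}=\x_t-\eta_t\nabla f(\x_t),
\end{equation}
Polyak \cite{polyak} proposed a rule that needs only the optimal value.
Hazan and Kakade \cite{HK} showed that this one rule attains the usual
rate in each of the four regimes of Table~\ref{table:rates}. They also
showed that a lower bound on the optimal value suffices, at a
logarithmic cost.

Most of the work lies in the strongly convex, non-smooth regime. There
the squared distance to the optimum decays like $1/T$, but this alone
bounds the error only by order $1/\sqrt{T}$. Existing proofs therefore
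have two phases. In \cite{HK}, an induction bounds the distance at time
$T/2$, and the squared errors are then averaged over the remaining
steps. The simplest proof we know, in the revised text of Hazan's book
\cite[Section 2.2.3]{book}, telescopes the reciprocal of the squared
distance over the first half of the run and applies the convex rate to
the second half. He et al.\ \cite{he} split the run in the same way
under H\"older conditions, and Grimmer \cite{grimmer} sums over phases
in which the error halves. Kunstner et al.\ \cite{mirror}, in a more
general geometry, use one phase and lose a logarithm. A different
unified view, through surrogate functions, is given in \cite{orabona}.

{\bf This work:} We remove the second phase. Let $\eps$ be the smallest
error of the run, $d_t$ the distance to the optimum and $\alpha\ge0$
the strong convexity parameter, and set
\[
V_t=\eps+\alpha d_t^2 .
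\]
This potential obeys the same kind of recursion as $d_t^2$. It is also
at least $\eps$, so a bound on $V_T$ is already a bound on the error.
No splitting of the run, averaging or reduction between regimes is
needed, and the other three rates come from the same inequality.

The shift by $\eps$ is the one idea we claim as new. Bounding every
error below by the smallest one, and telescoping reciprocals, are
classical \cite{polyak,boyd,nesterov}. Keeping the strong convexity
term in the one-step inequality is standard too
\cite[Theorem 3.9]{bubeck}, also for Polyak steps
\cite{oberman,mirror}. Our treatment of the adaptive method condenses
the dichotomy of \cite{HK}.

Two constants in \cite{HK} cannot be proved as printed, because they
are false (Appendix~\ref{app:constants}).
\begin{itemize}
\item The strongly convex rate is printed as $G^2/(\alpha T)$. We prove
it with the constant $3$, the value stated in Hazan's later lecture
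notes \cite{notes}, and then lower $3$ to $1.77$. The other three rates
of the main theorem are proved exactly as printed.
\item The linear rate printed for the adaptive method fails when
$\beta=\alpha$. We prove it for $\beta\ge2\alpha$, and prove it with
$\alpha/2$ in place of $\alpha$ in all cases.
\end{itemize}

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c}
 & convex & $\beta$-smooth & $\alpha$-strongly convex & well conditioned\\
\hline
error & $\frac{Gd_0}{\sqrt T}$ & $\frac{2\beta d_0^2}{T}$
 & $\frac{3G^2}{\alpha T}$ & $\beta d_0^2(1-\frac{\alpha}{2\beta})^T$\\
\hline
step size & $\eta_t\ge\frac{h_t}{G^2}$ & $\eta_t\ge\frac1{2\beta}$
 & $\eta_t\ge\frac{h_t}{G^2}$ & $\eta_t\ge\frac1{2\beta}$\\
\hline
potential & $V_t\ge\eps$ & $V_t\ge\eps$ & $\eps\le V_t\le3h_t$
 & $V_t\ge\alpha d_t^2$\\
\hline
\end{tabular}
\end{center}
\caption{The four rates of the Polyak step size, in the notation of
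Section~\ref{sec:prelim}. Each follows from
$d_t^2-d_{t+1}^2\ge\eta_tV_t$ and the two entries below it.}
\label{table:rates}
\end{table}

\section{Convexity Preliminaries}\label{sec:prelim}

Let $f:\reals^d\to\reals$ be convex with a minimizer $\xs$, and let
$\nabla f(\x)$ stand for an arbitrary subgradient at $\x$. The function
is $\alpha$-strongly convex if the left inequality below always holds,
and $\beta$-smooth if the right one does:
\begin{equation}\label{eq:def}
\frac\alpha2\|\y-\x\|^2\;\le\;f(\y)-f(\x)-\nabla f(\x)^\top(\y-\x)
\;\le\;\frac\beta2\|\y-\x\|^2 .
\end{equation}
Plain convexity is the case $\alpha=0$. When both inequalities hold,
$\alpha\le\beta$. We keep the notation of \cite{HK}:
\begin{itemize}
\item $h(\x)=f(\x)-f(\xs)$ is the error, and $h_t=h(\x_t)$;
\item $d_t=\|\x_t-\xs\|$ is the distance to the optimum;
\item $\nabla_t=\nabla f(\x_t)$, and $G$ is an upper bound on
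$\|\nabla_t\|$ over the steps taken.
\end{itemize}
Under the corresponding assumptions,
\begin{equation}\label{eq:basic}
\frac\alpha2d_t^2\le h_t\le\frac\beta2d_t^2,
\qquad
\|\nabla_t\|^2\le2\beta h_t .
\end{equation}
The first pair is \eqref{eq:def} with $\y=\x_t$ and $\x=\xs$, where
zero is a subgradient. For the last, take $\x=\x_t$ and
$\y=\x_t-\nabla_t/\beta$, and use $h(\y)\ge0$.

\section{Main Results}

For an integer $T\ge1$ and $0<\gamma\le1$, let
\[
R_{T,\gamma}=\min\left\{
\frac{Gd_0}{\sqrt{\gamma T}},\;
\frac{2\beta d_0^2}{\gamma T},\;
\frac{3G^2}{\gamma\alpha T},\;
\beta d_0^2\Big(1-\frac{\gamma\alpha}{2\beta}\Big)^T\right\},
\qquad B_T=R_{T,1}.
\]
The terms containing $\beta$ are omitted if $f$ is not smooth, and the
third term is omitted if $\alpha=0$. Both algorithms below are those of
\cite{HK}. If either meets a zero subgradient, it stops and outputs the
current point, which is optimal.

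\begin{algorithm}[t]
\caption{Exact Polyak steps}\label{alg:exact}
\begin{algorithmic}[1]
\STATE Given $\x_0$ and $T$, take $T$ steps of \eqref{eq:gd} with
$\eta_t=h_t/\|\nabla_t\|^2$.
\STATE Output a point $\xbar$ of least value among $\x_0,\dots,\x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Adaptive Polyak steps}\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE Given $\x_0$, $T$, $K$ and $\ftil_0\le f(\xs)$:
\FOR{$k=0,\dots,K-1$}
\STATE Starting from $\x_0$, take $T$ steps of \eqref{eq:gd} with
$\eta_t=(f(\x_t)-\ftil_k)/(2\|\nabla_t\|^2)$.
\STATE Let $\xbar_k$ have least value among $\x_0,\dots,\x_{T-1}$, and
set $\ftil_{k+1}=(f(\xbar_k)+\ftil_k)/2$.
\ENDFOR
\STATE Output a point $\xbar$ of least value among
$\xbar_0,\dots,\xbar_{K-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
(Exact Polyak steps) The output of Algorithm~\ref{alg:exact} satisfies
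$f(\xbar)-f(\xs)\le B_T$.
\end{theorem}

The second result needs only a lower bound on $f(\xs)$.

\begin{theorem}\label{thm:adaptive}
(Adaptive Polyak steps) For every $\ftil_0\le f(\xs)$ and $K\ge1$,
Algorithm~\ref{alg:adaptive} takes at most $KT$ steps, and its output
satisfies
\[
f(\xbar)-f(\xs)\le
\max\left\{R_{T,1/2},\;2^{1-K}\big(f(\xs)-\ftil_0\big)\right\}.
\]
\end{theorem}

To compare with \cite{HK}, take
$K\ge1+\lceil2\log\frac{f(\xs)-\ftil_0}{B_T}\rceil$, so that the second
entry of the maximum is at most $B_T$. The first three terms of
$R_{T,1/2}$ are at most twice those of $B_T$. When $\beta\ge2\alpha$,
the fourth can be replaced by that of $B_T$ (Lemma~\ref{lem:sharp}).
Thus the error is at most $2B_T$, except for the linear rate when
$\beta<2\alpha$. Proposition~\ref{prop:adaptive} shows that some
exception is necessary. In all cases, epochs of length $3T$ give error
at most $B_T$, since $(1-z)^3\le1-2z$ on $[0,\frac14]$ implies
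$R_{3T,1/2}\le B_T$.

\subsection{Analysis: the exact case}

Theorem~\ref{thm:exact} is the case $\gamma=1$ of the next lemma.

\begin{lemma}\label{lem:main}
If the steps of \eqref{eq:gd} satisfy
$\gamma h_t\le\eta_t\|\nabla_t\|^2\le h_t$ for all $t<T$, then
$\min_{t<T}h_t\le R_{T,\gamma}$.
\end{lemma}

\begin{proof}
Let $\eps=\min_{t<T}h_t$, which we may assume positive, and let
$V_t=\eps+\alpha d_t^2$. For $t<T$, the hypothesis and \eqref{eq:basic}
give $\eta_t\ge\gamma h_t/G^2$ and, if $f$ is smooth,
$\eta_t\ge\gamma/(2\beta)$. Expanding the square and using
\eqref{eq:def} with $\x=\x_t$, $\y=\xs$,
\begin{equation}\label{eq:key}
d_t^2-d_{t+1}^2
=\eta_t\big(2\nabla_t^\top(\x_t-\xs)-\eta_t\|\nabla_t\|^2\big)
\ge\eta_t(h_t+\alpha d_t^2)\ge\eta_tV_t .
\end{equation}
Since $V_t\ge\eps$, summing \eqref{eq:key} gives
$d_0^2\ge\gamma T\eps\max\{\eps/G^2,\,1/(2\beta)\}$. These are the
first two bounds.

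Since $V_{t+1}\le V_t\le3h_t$ by \eqref{eq:key} and \eqref{eq:basic},
multiplying \eqref{eq:key} by $\alpha/(V_tV_{t+1})$ gives
\[
\frac1{V_{t+1}}-\frac1{V_t}\ge\frac{\alpha\eta_t}{V_{t+1}}
\ge\frac{\gamma\alpha}{3G^2},
\qquad\text{and so}\qquad
\frac1\eps\ge\frac1{V_T}\ge\frac{\gamma\alpha T}{3G^2}.
\]

Since $V_t\ge\alpha d_t^2$, \eqref{eq:key} gives $d_{t+1}^2\le qd_t^2$
with $q=1-\frac{\gamma\alpha}{2\beta}\ge\frac12$. Hence
$\eps\le h_{T-1}\le\frac\beta2q^{T-1}d_0^2\le\beta q^Td_0^2$.
\end{proof}

\subsection{Analysis: the adaptive case}

We compare the error of each epoch with the error of its estimate of
$f(\xs)$.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $\eps_k=h(\xbar_k)$ and $\Delta_k=f(\xs)-\ftil_k$. In epoch $k$,
\[
\eta_t\|\nabla_t\|^2=\frac{h_t+\Delta_k}2,
\qquad
\Delta_{k+1}=\frac{\Delta_k-\eps_k}2 .
\]
If $0\le\Delta_k\le\eps_k$ for some $k<K$, then
$h_t/2\le\eta_t\|\nabla_t\|^2\le h_t$ throughout that epoch, and
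Lemma~\ref{lem:main} gives $\eps_k\le R_{T,1/2}$. Otherwise, induction
from $\Delta_0\ge0$ gives $\Delta_k>\eps_k$ and
$0<\Delta_{k+1}\le\Delta_k/2$ for all $k<K$. Then
$\eps_{K-1}<\Delta_{K-1}\le2^{1-K}\Delta_0$. The output has error
$\min_k\eps_k$, so the bound holds in both cases.
\end{proof}

\appendix

\section{Sharper constants and counterexamples}\label{app:constants}

The proofs of Theorems~\ref{thm:exact} and~\ref{thm:adaptive} do not
use this appendix. We first improve two constants, and then show that
the statements printed in \cite{HK} fail.

\begin{lemma}\label{lem:sharp}
Lemma~\ref{lem:main}, and therefore both theorems, remain true after
the following changes to $R_{T,\gamma}$.
\begin{enumerate}
\item The constant $3$ is replaced by $\frac23+\ln3<1.77$.
\item If $\beta\ge2\alpha$ and $\gamma\ge\frac12$, the last term is
replaced by $\beta d_0^2(1-\frac\alpha{2\beta})^T$.
\end{enumerate}
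\end{lemma}

\begin{proof}
As before, assume $\eps=\min_{t<T}h_t>0$.

{\bf Claim 1.} We use the standard comparison of a recursion with an
integral. Let $r_t=\alpha d_t^2$, $m(r)=\max\{\eps,r/2\}$ and
$\psi(r)=m(r)(m(r)+r)$. Since $h_t\ge m(r_t)$, the first inequality in
\eqref{eq:key} gives
$r_t-r_{t+1}\ge\frac{\gamma\alpha}{G^2}\psi(r_t)$. As $\psi$ is
increasing, $\int_{r_{t+1}}^{r_t}dr/\psi(r)\ge\gamma\alpha/G^2$.
Summing over $t<T$,
\[
\frac{\gamma\alpha T}{G^2}
\le\int_0^{2\eps}\frac{dr}{\eps(\eps+r)}
+\int_{2\eps}^\infty\frac{4\,dr}{3r^2}
=\frac{\ln3+2/3}{\eps}.
\]

{\bf Claim 2.} Let $u=\frac\alpha2d_t^2\le h_t$ and
$p=\nabla_t^\top(\x_t-\xs)\ge h_t$. The function
$h(\x)-\frac\alpha2\|\x-\xs\|^2$ is nonnegative and
$(\beta-\alpha)$-smooth. The argument for the last inequality of
\eqref{eq:basic} therefore gives
$\|\nabla_t-\alpha(\x_t-\xs)\|^2\le2(\beta-\alpha)(h_t-u)$, that is,
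\[
\|\nabla_t\|^2\le2\alpha(p-h_t)+2\beta(h_t-u).
\]
Multiply by $u/\beta$, and use $2\alpha u/\beta\le h_t$ and
$2u(h_t-u)\le h_t^2/2$. This gives
$\frac u\beta\|\nabla_t\|^2\le\frac{h_t}2(2p-h_t)$. By the identity in
\eqref{eq:key},
\[
d_t^2-d_{t+1}^2\ge\frac{h_t(2p-h_t)}{2\|\nabla_t\|^2}
\ge\frac u\beta=\frac\alpha{2\beta}d_t^2 .
\]
The last line of the proof of Lemma~\ref{lem:main} now applies with
$q=1-\frac\alpha{2\beta}$.
\end{proof}

The constant $1$ in the third term of \cite{HK} comes from a misplaced
factor of $4$ in the definition of the sequence $a_t$ there. Once this
is corrected, that argument yields the constant $4$. The next example
uses the classical hard function for non-smooth optimization
\cite[Section 3.2.1]{nesterov}, with a displaced starting point.
Together with Lemma~\ref{lem:sharp}, it places the best constant
between $1.02$ and $1.77$. We do not determine its exact value.

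\begin{proposition}\label{prop:exact}
For $T=10^4$ there is an instance with $\alpha=1$ on which
Algorithm~\ref{alg:exact} has $h(\xbar)>1.02\,G^2/(\alpha T)$. The
objective can be taken to be smooth.
\end{proposition}

\begin{proof}
On $\reals^{T+1}$, with standard basis $\e_0,\dots,\e_T$, let
\[
f(\x)=\tfrac12\|\x\|^2+\max_{1\le i\le T}\x(i),\qquad\x_0=\e_0/10 .
\]
Bounding the maximum below by the mean shows that
$\xs=-\frac1T\sum_{i\ge1}\e_i$ and $f(\xs)=-\frac1{2T}$.

Let $t<T$, and suppose that $\x_t(i)<0$ for $1\le i\le t$ and
$\x_t(i)=0$ for $i>t$, as holds at $t=0$. Then
$\nabla_t=\x_t+\e_{t+1}$ is a subgradient. With $s_t=\|\x_t\|^2$,
\[
h_t=\frac{s_t+1/T}2,\qquad
\eta_t=\frac{h_t}{1+s_t}\in\Big(0,\frac12\Big],\qquad
\x_{t+1}=(1-\eta_t)\x_t-\eta_t\e_{t+1}.
\]
So the sign pattern persists, and $s_{t+1}=s_t-\eta_t(2s_t-h_t)$. Put
$\delta_t=s_t-\frac12h_t=\frac32h_t-\frac1T$. For $t+1<T$ we obtain
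\[
h_{t+1}=h_t-\eta_t\delta_t,\qquad
\delta_{t+1}=\big(1-\tfrac32\eta_t\big)\delta_t .
\]
Since $\delta_0>0$, every $\delta_t$ is positive. Hence $s_t$
decreases, and we may take $G^2=1+s_0=1.01$. Since $\delta_t\le s_t$,
we also have
$h_{t+1}=h_t\big(1-\frac{\delta_t}{1+s_t}\big)\ge h_t/(1+\delta_t)$,
that is,
\[
\frac1{h_{t+1}}\le\Big(1-\frac1T\Big)\frac1{h_t}+\frac32 .
\]
Now $1/h_0<200$ and $(1-1/T)^{T-1}\ge1/e$. Thus for all $t<T$,
\[
\frac1{h_t}\le200+\frac{3T}2\Big(1-\frac1e\Big)<9700,
\]
and $h(\xbar)>1/9700>1.02\,G^2/T$.

To make the example smooth, first add $\theta\sum_{i\ge1}(T+1-i)\e_i$
to $\x_0$. For small $\theta>0$, induction on $t<T$ shows that $\x_t$
is close to its former value and that the maximum is attained only at
$i=t+1$. Indeed, coordinates $1,\dots,t$ remain negative, while the
later ones have all been multiplied by the same positive factor. The
maximum is thus linear near each of these $T$ points. Next, convolve it
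with a symmetric smooth probability density supported in a ball of
small radius $\rho$. This makes $f$ smooth, keeps it $1$-strongly
convex, leaves it unchanged near those points, and moves its minimum
value by at most $\rho$. The finitely many iterates depend continuously
on that value, so the strict inequality survives.
\end{proof}

The second example shows that the bound $2B_T$ stated in
\cite[Theorem 2]{HK} fails at $\beta=\alpha$, even if $2$ is replaced
by a larger constant.

\begin{proposition}\label{prop:adaptive}
Let $f(x)=x^2/2$ on $\reals$, $x_0=1$, $T\ge16$ and $\ftil_0=-2^{-T}$.
Then $\alpha=\beta=G=1$ are valid parameters, $B_T=2^{-T}$, and the
number of epochs prescribed in \cite{HK} is $K=1$. The output of
Algorithm~\ref{alg:adaptive} satisfies
\[
h(\bar x)\ge\Big(\tfrac12\big(\tfrac98\big)^T-1\Big)B_T>2B_T .
\]
\end{proposition}

\begin{proof}
With $\Delta=2^{-T}$, the iteration is
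$x_{t+1}=\frac34x_t-\frac\Delta{2x_t}$. We claim that $0<x_t\le1$ and
$x_t^2+2\Delta\ge(9/16)^t$ for all $t\le T$. This holds at $t=0$. If it
holds at some $t<T$, then $(9/16)^t\ge(9/8)^T\Delta>6\Delta$ gives
$x_t^2>4\Delta$, so $0<x_{t+1}<x_t$. Moreover,
\[
x_{t+1}^2+2\Delta\ge\tfrac9{16}x_t^2+\tfrac54\Delta
\ge\tfrac9{16}\big(x_t^2+2\Delta\big),
\]
which proves the claim. It follows that $G=1$ is valid and that
$h_t\ge\frac12(9/16)^T-\Delta$ for all $t<T$.
\end{proof}

\end{document}
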